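# A short proof of uniqueness of the ergodic constant in a Hamilton–Jacobi–Bellman–Isaacs equation for river management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka and Tsujimura stated a comparison theorem for the ergodic constant of a nonlocal Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation of sediment replenishment. A short proof is given by comparing bounded, uniformly continuous sub- and super-solutions at two ordered states instead of two nearby states. It requires a monotone transport rate, a non-increasing running cost that is continuous for positive storage, and a jump measure with a finite first moment. The Hölder continuity of the solutions, the smallness of the uncertainty aversion, and the subcriticality of the discharge are not needed. If the cost jumps at zero storage, one boundary hypothesis is required. It suffices that the transport rate be Lipschitz continuous for positive storage, as in the discussion preceding the original statement. It also suffices that the super-solution satisfy the boundary inequality in the trace sense. An example shows that the statement is false if no boundary hypothesis is imposed.

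## 1. Introduction

### 1.1 Long-run management of rivers

Rivers below dams lose sediment, and a manager who replenishes it can observe the river only occasionally. Such problems have been modeled as stochastic control with random observation times [1, 2]. Yoshioka and Tsujimura [3] added a self-exciting discharge, an adaptive observation schedule, and model uncertainty. Their optimality equation is an HJBI equation for a potential and a constant, the latter representing the long-run cost.

The central analytical result of [3] is its Proposition 2: the constant of a viscosity sub-solution does not exceed that of a viscosity super-solution. Throughout, statements and numbers quoted from [3] refer to its arXiv version.

### 1.2 Comparison for nonlocal equations

The proof in [3] uses the classical doubling of variables [4, 5], in which a quadratic penalty forces two states together. The jump rates at the two states differ, and a Hölder assumption controls the resulting error. The quadratic localization requires a subcritical discharge. The exponential nonlinearity requires a second argument and a small uncertainty aversion. The calculation occupies displays (68)–(110) of [3]. The case of a maximum at zero storage, where the coefficients may be discontinuous, is not written out. We know of no other proof for this equation.

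Porretta and Priola [6] explained the relation between doubling and probabilistic coupling. Guillen et al. [7] and Della Corte et al. [8, 9] based comparison principles for nonlocal equations on couplings, and Davini and Ishii [10] treated state-dependent measures with coercive Hamiltonians. These frameworks assume continuity in the state, which may fail here. See Barles and Chasseigne [11] for first-order equations with discontinuities.

### 1.3 Order preservation

Branching processes with immigration stay ordered when driven by the same noise (Fu and Li [12], Dawson and Li [13]). Either both processes jump by the same amount, or the larger one jumps alone. Our estimate of the nonlocal term is the analytic form of this coupling.

Other ingredients also have precedents. Logarithmic localization is used in [8, 9], a logarithmic barrier appears in [14], and displacing the doubled points from each other goes back to Soner [15]. Applying the same intervention to both states is taken from [3]. What we add is a barrier that keeps the two discharges strictly ordered at a bounded cost, so that they never have to be brought together.

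### 1.4 Objectives and contributions

Our objective is a simple and complete proof of the comparison theorem.

**(i) A shorter proof:** One auxiliary function and four elementary estimates cover every value of the uncertainty aversion, without Hölder continuity or subcriticality (**Proposition 1**).

**(ii) The depletion boundary:** The same function handles a cost that jumps at zero storage, under either of two boundary hypotheses. One of them follows from the Lipschitz continuity of the transport rate for positive storage, which is mentioned just before Proposition 2 of [3].

**(iii) A necessary correction:** The displayed statement in [3] asks for Lipschitz continuity in the discharge only. Read literally, with no boundary hypothesis, it is false (**Proposition 2**).

The proofs are in **Appendix A**. They use no result from the literature.

## 2. Mathematical model

### 2.1 System dynamics

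The state $(Q,S,l)$ belongs to $\Omega=[0,\infty)\times[0,\bar S]\times\{1,\dots,\bar L\}$, where $\bar S>0$. The discharge $Q$ relaxes toward $\underline Q>0$ at rate $\rho>0$. It jumps upward by $z$ at rate $(Q+A)\nu(\mathrm dz)$, where $A\ge0$. The storage $S$ decreases at rate $F(Q,S)$ and incurs the running cost $f(S)$.

The clock $l$ counts down at rate $1/W$, where $W>0$. When it expires, the manager pays $o>0$ for an observation, supplies an amount $\eta\in[0,\bar S]$ at cost $C(\eta)\in[0,\infty)$, and resets the clock.

We assume the following throughout.

- **(A1)** $\nu$ is a measure on $(0,\infty)$ with $M_1=\int_0^\infty z\,\nu(\mathrm dz)<\infty$.
- **(A2)** $F:[0,\infty)\times[0,\bar S]\to[0,\infty)$ is non-decreasing in each argument, and $F(\cdot,0)=0$.
- **(A3)** $f:[0,\bar S]\to\mathbb R$ is non-increasing, and is uniformly continuous on $(0,\bar S]$.

All three are among the assumptions of [3].

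### 2.2 HJBI equation

Let $\psi\ge0$ be the uncertainty aversion. Set $G(p)=(e^{\psi p}-1)/\psi$ if $\psi>0$, and $G(p)=p$ if $\psi=0$. Write $\Delta_z\Phi(Q,S,l)=\Phi(Q+z,S,l)-\Phi(Q,S,l)$. The HJBI equation for $h\in\mathbb R$ and $\Phi:\Omega\to\mathbb R$ is

$$
h+\rho(Q-\underline Q)\,\partial_Q\Phi+F\,\partial_S\Phi-(Q+A)\int_0^\infty G(\Delta_z\Phi)\,\nu(\mathrm dz)+\mathbb M\Phi-f(S)=0, \tag{1}
$$

where

$$
W\,\mathbb M\Phi(Q,S,l)=\Phi(Q,S,l)-
\begin{cases}
\Phi(Q,S,l-1) & (l\ge2),\\[2pt]
\inf\limits_{l',\eta}\left\{\Phi(Q,\min\{S+\eta,\bar S\},l')+o+C(\eta)\right\} & (l=1).
\end{cases} \tag{2}
$$

The infimum is over $1\le l'\le\bar L$ and $0\le\eta\le\bar S$. These are equations (17), (19), and (22) of [3].

## 3. Mathematical analysis

### 3.1 Viscosity solutions

Test functions are smooth up to the boundary and have polynomial growth. For a test function $\varphi$ and $\delta>0$, set

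$$
\begin{aligned}
E_\delta[\Phi,\varphi]={}&\rho(Q-\underline Q)\,\partial_Q\varphi+F\,\partial_S\varphi+\mathbb M\Phi-f(S)\\
&-(Q+A)\left\{\int_{(0,\delta)}G(\Delta_z\varphi)\,\nu(\mathrm dz)+\int_{[\delta,\infty)}G(\Delta_z\Phi)\,\nu(\mathrm dz)\right\}.
\end{aligned} \tag{3}
$$

**Definition 3.1** ([3, Definition 3.1]). *Let $h\in\mathbb R$, and let $\Phi$ be bounded and uniformly continuous. Then $(h,\Phi)$ is a sub-solution (resp., super-solution) if $h+E_\delta[\Phi,\varphi]\le0$ (resp., $\ge0$) at $(Q,S,l)$ whenever $(Q,S)$ maximizes (resp., minimizes) $(\Phi-\varphi)(\cdot,\cdot,l)$ over its $\delta$-neighborhood in $[0,\infty)\times[0,\bar S]$. It is a solution if it is both.*

At $S=0$ the transport term vanishes, so (1) contains no derivative in $S$. This suggests a second reading of the boundary inequality.

**Definition 3.2.** *A super-solution $(h,\Phi)$ satisfies the trace inequality if $h+E_\delta[\Phi,\varphi]\ge0$ at $(Q,0,l)$ whenever the test function $\varphi$ depends only on the discharge and $Q$ minimizes $\Phi(\cdot,0,l)-\varphi$ over its $\delta$-neighborhood in $[0,\infty)$.*

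This is automatic if $\Phi$ is Lipschitz in $S$ with some constant $k$: apply Definition 3.1 to $\varphi(Q)-kS$.

### 3.2 Uniqueness

Write $F(Q,0+)=\lim_{S\downarrow0}F(Q,S)$.

***Proposition 1***

*Assume (A1)–(A3), and let $\psi\ge0$ be arbitrary. Let $(H_1,\Phi_1)$ be a sub-solution and $(H_2,\Phi_2)$ a super-solution. Suppose that at least one of the following holds:*

*(a) $f$ is continuous at $0$;*

*(b) there is $K\ge0$ such that $F(Q,S)\le KS$ for all $S$ and all $Q$ with $F(Q,0+)=0$;*

*(c) $(H_2,\Phi_2)$ satisfies the trace inequality.*

*Then $H_1\le H_2$. In particular, under (a) or (b), all solutions of (1) have the same constant $h$.*

**Remark 1** Condition (b) holds if $F$ is Lipschitz continuous on $\{S>0\}$. Both parts of Proposition 2 of [3] therefore follow under the Lipschitz condition mentioned in the paragraph that introduces it. They follow from its displayed hypotheses alone if $f$ is continuous, or if the boundary inequality is read in the trace sense. In each case, its Hölder assumption, its restrictions on $\psi$, and the condition $\rho>M_1$ can be dropped.

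**Remark 2** Condition (b) holds with $K=0$ for $F=F_0(Q)\mathbf 1_{\{S>0\}}$, where $F_0\ge0$ is any non-decreasing function, continuous or not. This includes the transport formula (47) used in the application in [3].

### 3.3 The need for a boundary hypothesis

***Proposition 2***

*Let $A>0$, $\psi\ge0$, $\hat Q>0$, and $0<\gamma<1$. Let $\nu$ satisfy (A1) and have unbounded support. With $c_0,c_1>0$, set*

$$
f=\mathbf 1_{\{S=0\}},\qquad C(\eta)=c_1\eta+c_0\mathbf 1_{\{\eta>0\}},\qquad F=F_0(Q)S^\gamma,\qquad F_0(Q)=\min\{1,(Q-\hat Q)^+\}. \tag{4}
$$

*Then there are a sub-solution $(H_1,\Phi_1)$ and a super-solution $(H_2,\Phi_2)$ with $H_1>H_2$. Both are independent of $\psi$ and Lipschitz continuous in $Q$.*

With the tempered stable kernel of [3] and $\rho>M_1$, this example satisfies the standing assumptions of [3] and the displayed hypotheses of its Proposition 2.

**Remark 3** In the family $F=F_0(Q)S^\gamma\mathbf 1_{\{S>0\}}$ with $\gamma\ge0$ and the other data as in Proposition 2, condition (b) is sharp. It holds for $\gamma=0$ and $\gamma\ge1$, and comparison fails for every other $\gamma$.

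## 4. Conclusions

A higher discharge and a lower storage remain so under the coupled dynamics, and a lower storage costs more. Under (A1)–(A3) and one of the conditions (a)–(c), this order structure gives the comparison of ergodic constants for every uncertainty aversion. The argument does not address the existence of solutions or the uniqueness of the potential. It also depends on the monotonicity of $F$ and $f$, so non-monotone models would need a different approach.

## Appendix A

### A.1 Proof of Proposition 1

Write $u=\Phi_1$ and $v=\Phi_2$, and choose $m$ with $|u|,|v|\le m$. Let $\beta>0$ and $0<\sigma<\bar S$. The letter $c$ denotes constants that do not depend on $\beta$, $\sigma$, $\delta$, or the points considered.

**Step 1. The auxiliary function.** For $0\le x<y$, set

$$
V(x,y)=2\ln(1+y)-\ln(y-x). \tag{5}
$$

This is the sum of the non-negative terms $\ln(1+y)$ and $\ln\frac{1+y}{y-x}$. Hence its sublevel sets are compact subsets of $\{0\le x<y\}$. Choose a smooth non-decreasing function $P$ on $(-\infty,\sigma)$ that vanishes on $(-\infty,0]$ and tends to $+\infty$ at $\sigma$.

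Two more functions are needed only for a jump of $f$, and both can be ignored in case (a). Set $\omega(s)=1-e^{-s/\sigma}$. In cases (a) and (c), set $\zeta\equiv0$. In case (b), let $Q_*=\inf\{Q:F(Q,0+)>0\}\in[0,\infty]$, and choose a smooth $\zeta:[0,\infty)\to[0,1]$ that is positive exactly on $[0,Q_*)$, with $\zeta\equiv1$ if $Q_*=\infty$. In every case, $\zeta'$ has compact support and $\zeta(x)F(x,s)\le cs$.

We maximize

$$
\Psi=u(x,s,l)-v(y,r,l)-\Pi,\qquad \Pi=\beta\left\{V(x,y)+\omega(r)-\zeta(x)\omega(s)\right\}+P(r-s), \tag{6}
$$

over $(x,s,l),(y,r,l)\in\Omega$ with $x<y$ and $r<s+\sigma$. The superlevel sets of $\Psi$ are compact, so a maximizer exists. We denote it by $(x,s,y,r,l)$. Comparison with $(0,0,1,0,l)$ gives

$$
V(x,y)\le 4m/\beta+3. \tag{7}
$$

**Step 2. Four estimates.** Test $u$ at $(x,s,l)$ with $\Pi(\cdot,\cdot,y,r)$, and test $v$ at $(y,r,l)$ with $-\Pi(x,s,\cdot,\cdot)$. Both functions are smooth near these points and can be cut off elsewhere. For small $\delta$, subtracting the two viscosity inequalities gives

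$$
H_1-H_2+I_1+I_2+I_3\le f(s)-f(r)+\int_{[\delta,\infty)}I_4(z)\,\nu(\mathrm dz)+R_\delta, \tag{8}
$$

with $I_1,\dots,I_4$ defined below. The remainder $R_\delta$ collects the integrals over $(0,\delta)$. Their integrands are $O(z)$, so $R_\delta\to0$ as $\delta\to0$ for fixed $\beta$ and $\sigma$.

*Discharge drift.* The singular parts of $V_x$ and $V_y$ combine into a constant:

$$
\begin{aligned}
I_1&:=\rho(x-\underline Q)\Pi_x+\rho(y-\underline Q)\Pi_y\\
&=\beta\rho\left\{\frac{2(y-\underline Q)}{1+y}-1-(x-\underline Q)\zeta'(x)\omega(s)\right\}\ge-c\beta.
\end{aligned} \tag{9}
$$

*Transport.* We have $P'\ge0$. If $P'(r-s)>0$, then $r>s$, and $F(y,r)\ge F(x,s)$ because $y>x$. Since $s\omega'(s)\le1$,

$$
\begin{aligned}
I_2&:=F(x,s)\Pi_s+F(y,r)\Pi_r\\
&=P'(r-s)\{F(y,r)-F(x,s)\}+\beta F(y,r)\omega'(r)-\beta\zeta(x)F(x,s)\omega'(s)\\
&\ge\beta F(y,r)\omega'(r)-c\beta.
\end{aligned} \tag{10}
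$$

*Interventions.* For $\eta\in[0,\bar S]$, set $s'=\min\{s+\eta,\bar S\}$ and $r'=\min\{r+\eta,\bar S\}$. Then $s'\ge s$ and $r'-s'\le(r-s)^+$, so this move is admissible and increases $\Pi$ by at most $\beta$. By maximality, for every $l'$,

$$
u(x,s',l')-u(x,s,l)\le v(y,r',l')-v(y,r,l)+\beta.
$$

If $l\ge2$, take $\eta=0$ and $l'=l-1$. If $l=1$, add $o+C(\eta)$ to both sides and take infima. In both cases,

$$
I_3:=\mathbb Mu(x,s,l)-\mathbb Mv(y,r,l)\ge-\beta/W. \tag{11}
$$

*Jumps.* Write $\Delta u=\Delta_zu(x,s,l)$ and $\Delta v=\Delta_zv(y,r,l)$. Replacing $(x,y)$ by $(x+z,y+z)$, or by $(x,y+z)$, cannot increase $\Psi$. Therefore

$$
\Delta u-\Delta v\le\frac{2\beta z}{1+y}+\beta|\zeta(x+z)-\zeta(x)|\le\frac{c\beta z}{1+x},\qquad -\Delta v\le\frac{2\beta z}{1+y}.
$$

Now $G(0)=0$, and $G(p)-G(q)\le e^{2\psi m}(p-q)^+$ for $p,q\le2m$. Hence

$$
\begin{aligned}
I_4(z)&:=(x+A)G(\Delta u)-(y+A)G(\Delta v)\\
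&=(x+A)\{G(\Delta u)-G(\Delta v)\}+(y-x)\{G(0)-G(\Delta v)\}\le c\beta z.
\end{aligned} \tag{12}
$$

Insert (9)–(12) into (8), use (A1), and let $\delta\to0$. We obtain

$$
H_1-H_2+\beta F(y,r)\omega'(r)\le f(s)-f(r)+c\beta. \tag{13}
$$

**Step 3. Conclusion.** It suffices to show, for each $\beta>0$, that

$$
H_1-H_2\le c\beta. \tag{14}
$$

Fix $\beta$ and let $\sigma\to0$. Recall that $r<s+\sigma$. In case (a), assumption (A3) gives $\limsup\{f(s)-f(r)\}\le0$, so (13) gives (14). This completes case (a).

In the other cases, the same argument works along any sequence $\sigma\to0$ that avoids the configuration $s=0<r$. We may therefore assume that $s=0<r<\sigma$ for all small $\sigma$. By (7), along a subsequence, $l$ is constant and $(x,y)\to(x_0,y_0)$ with $x_0<y_0$.

*Case (b).* Since $\omega'(r)\ge1/(e\sigma)$, inequality (13) forces $F(y,r)\to0$. By monotonicity, $F(Q,0+)=0$ for every $Q<y_0$. Thus $x_0<y_0\le Q_*$, and so $\zeta(x_0)>0$. Moving $s$ from $0$ to $\sigma$ now changes $\Psi$ by at least

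$$
u(x,\sigma,l)-u(x,0,l)+\beta\zeta(x)(1-e^{-1}).
$$

This is positive for small $\sigma$, which contradicts maximality.

*Case (c).* Here $\zeta=0$, so $\max\Psi\le u(x,0,l)-v(y,r,l)-\beta V(x,y)$. Letting $\sigma\to0$ shows that $(x_0,0,y_0,0,l)$ maximizes

$$
u(x',s',l')-v(y',r',l')-\beta V(x',y')-\beta\mathbf 1_{\{r'>0\}}\qquad\text{over } x'<y',\ r'\le s'.
$$

Taking $r'=0$, we see that Definition 3.1 applies to $u$ at $(x_0,0,l)$ with the test function $\beta V(\cdot,y_0)$. Likewise, Definition 3.2 applies to $v$ at $(y_0,0,l)$ with $-\beta V(x_0,\cdot)$. This gives (8) at that point, with $I_2=0$ and $f(s)-f(r)=0$.

Estimate (9) is unchanged. So are (11) and (12): the moves used there preserve both order constraints, and the term $\beta\mathbf 1_{\{r'>0\}}$ is unaffected by jumps and rises by at most $\beta$ under an intervention. Hence (14) holds.

Letting $\beta\to0$ in (14) gives $H_1\le H_2$. ∎

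### A.2 Proof of Proposition 2

Choose a smooth non-decreasing function $w(Q)$ that vanishes on $[0,\hat Q+1]$ and equals a constant $\bar w>0$ on $[\hat Q+2,\infty)$. Scale it so that $\rho(Q-\underline Q)w'\le(1-\gamma)/2$. Set

$$
\lambda=\min\left\{(1-\gamma)/2,\ A\bar w\,\nu([\hat Q+2,\infty))\right\}>0.
$$

Then, for all $Q\ge0$,

$$
\lambda+\rho(Q-\underline Q)w'-(Q+A)\int_0^\infty\Delta_zw\,\nu(\mathrm dz)\le(1-\gamma)F_0(Q). \tag{15}
$$

Indeed, for $Q\le\hat Q+1$, we have $w'=0$ and the subtracted term is at least $\lambda$. For $Q>\hat Q+1$, that term is non-negative and $F_0=1$.

Choose $\kappa\in(0,1]$ with $\kappa\bar S^{1-\gamma}\le c_0$. With $\varepsilon=\kappa\lambda/2$ and $h_0=o/(W\bar L)$, define

$$
\begin{aligned}
\Phi_1&=\kappa w(Q)-\kappa S^{1-\gamma}-ol/\bar L, & H_1&=h_0+\kappa\lambda,\\
\Phi_2&=-\varepsilon S^{1-\gamma}-ol/\bar L, & H_2&=h_0+\varepsilon<H_1.
\end{aligned} \tag{16}
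$$

Both potentials are bounded, uniformly continuous, and Lipschitz in $Q$. Their oscillation in $S$ is at most $c_0$, so the infimum in (2) is attained at $\eta=0$ and $l'=\bar L$. Consequently, $\mathbb M\Phi_1=\mathbb M\Phi_2=-h_0$ everywhere.

First let $S>0$. By (15) and $G(p)\ge p$, the left side of (1) for $(H_1,\Phi_1)$ is at most

$$
\kappa(1-\gamma)F_0+F\,\partial_S\Phi_1=0.
$$

For $(H_2,\Phi_2)$, it equals $\varepsilon-\varepsilon(1-\gamma)F_0\ge0$. These pointwise inequalities imply the viscosity inequalities, because $G$ is increasing and the one-sided derivative conditions at the boundary have the right signs. Namely, the coefficient of $\partial_Q$ is negative at $Q=0$, and that of $\partial_S$ is non-negative at $S=\bar S$.

Now let $S=0$, where the transport term is absent. The function $\Phi_1$ is smooth in $Q$, and (15) bounds the left side of (1) by $\kappa(1-\gamma)F_0-1\le0$. The sub-solution inequality follows as before. For any test function $\varphi$ and small $S>0$,

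$$
(\Phi_2-\varphi)(Q,S,l)-(\Phi_2-\varphi)(Q,0,l)=-\varepsilon S^{1-\gamma}+O(S)<0.
$$

Thus $\Phi_2-\varphi$ has no local minimum on $\{S=0\}$, and Definition 3.1 imposes no condition on $\Phi_2$ there. Hence (16) gives a sub-solution and a super-solution with $H_1>H_2$. ∎
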